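\documentclass{amsart}
\usepackage{amssymb,bbm,enumitem,hyperref}

\title[Quasi-stationary community detection at bounded degree]{Quasi-Stationary Community Detection at Bounded Degree: A Stable Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ind}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{Sgn}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{abstract}
Quasi-stationary distributions (QSDs) of random walks absorbed at revealed nodes give rate-optimal classifiers in the Partially Labeled Stochastic Block Model when degrees are logarithmic. We determine the limiting law of their entries at bounded average degree, for any number of communities. Each QSD condenses on a vanishing fraction of the nodes. Its remaining entries, divided by their median, converge to an explicit mixture of one-sided stable laws of index $\alpha<1$. This follows from a rigidity theorem: every positive vector that approximately solves the stationarity equation at most nodes has the same limit. For two balanced communities we deduce an exact formula for the error of the QSD classifier. The classifier beats chance precisely above a percolation threshold. However, its error decays only like $c/\log d$ in the average degree $d$, with an explicit constant, whereas the optimal error is exponentially small in $d$.
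\end{abstract}

\maketitle

\section{Introduction}

In semi-supervised community detection we observe a network and the communities of some of its nodes, and we wish to classify the others. The standard benchmark is the partially labeled stochastic block model (PL--SBM). In its balanced form there are two communities of equal size, a fraction $\delta$ of each is revealed, and edges are more likely within a community than across.

Fraiman and Nisenzon~\cite{FN} proposed to use the revealed nodes as absorbing states. For each community $i$, absorb the simple random walk at the revealed nodes of $i$, and let $\mu_i$ be its quasi-stationary distribution (QSD). This is the principal left eigenvector of a submatrix of the transition matrix~\cite{DS}. A node is classified by the sign of $\mu_--\mu_+$. They proved that, at logarithmic degree, this score corrected by a voting term attains the optimal error exponent. Their largest empirical gain occurred at bounded degree, and they left open the analysis of that regime and of several communities.

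At bounded degree there is no mean-field eigenvector to perturb around. The graph contains long paths in which the walk can hide, so the principal eigenvalue tends to one and the QSD puts almost no mass on typical nodes. The classifier therefore reads the far tails of two localized eigenvectors. In this paper we find the joint law of these tails.

\subsection{Related results}\label{sec:related}

The closest work is~\cite{FN}, whose entrywise analysis needs all degrees to be of order $\log n$. To our knowledge, no guarantee or limitation was known for the QSD method at bounded degree. Other methods are well understood there. Zhang, Moore, and Zdeborov\'a~\cite{ZMZ} predicted that revealed labels remove the detectability transition for two communities. Mossel and Xu~\cite{MX} proved the optimality of local belief propagation with side information in several regimes, and Yu and Polyanskiy~\cite{YP} completed the symmetric two-community case.

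Backhausz and Szegedy~\cite{BS} proved that all almost eigenvectors of a random regular graph that are orthogonal to the constants have asymptotically Gaussian entries. Dembo and McKenzie~\cite{DM} extended this to graphs of finite cone type. These theorems use the $\ell^2$ normalization, under which a localized vector has the degenerate limit zero. Our main theorem is a counterpart for positive vectors in that degenerate situation. From~\cite{BS} we take the plan of passing to a local limit and constraining it by counting. The constraint we obtain, and its solution, are different.

Localization itself has been proved for walks among random obstacles in $\mathbb Z^d$, see Ding and Xu~\cite{DX}, and for eigenvectors near the spectral edge of Erd\H{o}s--R\'enyi graphs by Alt, Ducatez, and Knowles~\cite{ADK}. Those results describe where the mass sits. We need the entries where it does not.

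The recursion we arrive at resembles the smoothing transform, whose fixed points are stable mixtures by Durrett and Liggett~\cite{DL} and Alsmeyer, Biggins, and Meiners~\cite{ABM}. That theory requires weights independent of the inputs, which fails here. Recursions with our kind of dependence appear in the theory of localization of Abou-Chacra, Anderson, and Thouless~\cite{AAT}; see also~\cite{RT}. There a power-law ansatz leads to an operator like the one in Section~\ref{sec:operator}. Our spectral analysis of it follows the usual pattern for products of random matrices~\cite{GL}.

\subsection{Our contributions}

Theorem~\ref{th:stable} shows that, up to scale, the absorbed walk has only one approximately stationary profile. At a typical node it equals $H^{1/\alpha}S$. Here $H$ is an explicit function of the neighborhood, which carries the information about the communities, and $S$ is an independent stable variable of infinite mean. Different communities have independent stable variables. The vector may depend on the graph in any way, and no moment or norm condition is imposed.

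For two balanced communities, Theorem~\ref{th:error} turns this into an error formula and a sharp threshold for beating chance. The calibrated method beats chance even below the Kesten--Stigum bound. Theorem~\ref{th:large} shows that the optimality found in~\cite{FN} does not survive at bounded degree: under the best relative normalization of the two QSDs, the error is of order $1/\log d$.

The main step is to show that the branches at a typical node contribute independently. Typical entries can be reconstructed from the values near one high level set, using walks of small range. That level set has so little entropy that a union bound over all its possible descriptions succeeds. In particular, we never locate the traps or estimate an eigengap.

Section~\ref{sec:main} states the theorems and derives them from lemmas proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists what remains open.

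\section{Main Results}\label{sec:main}

\subsection{Setup and Notation}

\begin{definition}[Sparse PL--SBM]
Fix $q\ge1$ communities. The \emph{type} of a node records its community and whether it is revealed. Let $\Theta$ be the set of types, and suppose that $(p_\theta+o(1))n$ of the $n$ nodes have type $\theta$, with $p_\theta>0$. In the graph $G$, nodes of types $\theta,\theta'$ are joined independently with probability $\kappa(\theta,\theta')/n$, where $\kappa$ is fixed, symmetric, and positive. We write $\R_i$ for the revealed nodes of community $i$, and $M(\theta,\theta')=\kappa(\theta,\theta')p_{\theta'}$.

The model is \emph{supercritical} if, for each $i$, the restriction of $M$ to the types outside $\R_i$ has spectral radius greater than one.
\end{definition}

We assume supercriticality unless stated otherwise.

\begin{definition}[Transition submatrices and QSDs]
Let $\G_i$ be the largest component of $G-\R_i$. For $u,v\in\G_i$ put $P_i(u,v)=\Ind_{u\sim v}/\deg(u)$, with degrees taken in $G$. The \emph{QSD} $\mu_i$ is the left Perron vector of the irreducible matrix $P_i$, with total mass one, extended by zero outside $\G_i$.
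\end{definition}

Remark~\ref{rem:convention} treats the alternative of working in the giant component of $G$.

\begin{definition}[Almost invariant vectors]
A sequence of nonnegative vectors $\mu=\mu^{(n)}$ supported on $\G_i$, depending on the typed graph in any way, is \emph{almost invariant} for $P_i$ if for every $\eps>0$ we have
\[
|\mu P_i(u)-\mu(u)|<\eps\,\mu(u)
\]
at all but $o_\P(n)$ nodes $u\in\G_i$.
\end{definition}

Let $\T$ be the tree whose root $o$ has a type drawn from $p$, and in which a node of type $\theta$ has independent Poisson$(M(\theta,\theta'))$ numbers of children of each type $\theta'$. We write $\E_\theta$ for expectation given the type of the root, $|v|$ for the depth of $v$, and $\T_v$ for the subtree at $v$. We also use $\R_i$ for the corresponding nodes of $\T$. Let $\Su_i$ be the event that $o$ lies in an infinite component of $\T-\R_i$. We use two known facts.

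\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The typed graph $G$ converges locally in probability to $\T$; see~\cite[Chapter 3]{vdH}.
\item\label{F2} We have $|\G_i|/n\to\P(\Su_i)>0$ in probability, and all other components of $G-\R_i$ have size $o_\P(n)$. For every $\eps>0$ there is $\eta>0$ such that, with high probability, deleting any $\eta n$ nodes and $\eta n$ edges from $\G_i$ leaves a component of size at least $|\G_i|-\eps n$; see~\cite[Sections 3.1--3.2]{BJR}.
\end{enumerate}
Together they imply that the event $u\in\G_i$ becomes $\Su_i$ in the local limit.

\begin{definition}[Index and weight]\label{def:H}
Run the simple random walk on $\T$ from $v$ and absorb it at $\R_i$. Let $h_i(v)$ be the probability that it visits $o$ before absorption, and $\Gamma_i(v,o)$ the expected number of such visits. Both vanish if $o\in\R_i$. Define
\[
\alpha_i=\inf\Big\{s>0:\ \E\sum_{v\in\T}h_i(v)^s<\infty\Big\},
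\qquad
H_i=\lim_{k\to\infty}\sum_{|v|=k}\Gamma_i(v,o)^{\alpha_i}.
\]
\end{definition}

Lemmas~\ref{lem:operator} and~\ref{lem:W} show that $0<\alpha_i<1$, that the limit exists in probability, and that almost surely $H_i$ is finite and is positive exactly on $\Su_i$.

Finally, attach an extra parent to the root of a typed tree $T$, and let $g^i(T)$ be the probability that the walk from the root reaches it before $\R_i$. Put $g^i_v=g^i(T_v)$. Then $g^i(T)=0$ if the root is in $\R_i$. Otherwise, conditioning on the first step gives
\begin{equation}\label{eq:g}
g^i(T)=\frac1{1+\xi^i(T)},\qquad \xi^i(T)=\sum_{|v|=1}(1-g^i_v),\qquad \Gamma_i(o,o)=\frac{\deg(o)}{\xi^i(T)}.
\end{equation}
We use the last formula only on $\Su_i$, where $\xi^i>0$ almost surely.

\subsection{The stable limit}

Let $S_1,\dots,S_q$ be independent of each other and of $\T$, with $\E e^{-tS_i}=e^{-t^{\alpha_i}}$. Put $Y_i=\gamma_iH_i^{1/\alpha_i}S_i$, where the constant $\gamma_i$ makes the median of $Y_i$ given $\Su_i$ equal to one.

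\begin{theorem}\label{th:stable}
For each $i$, let $\mu_i$ be any almost invariant sequence for $P_i$, and let $m_i$ be a median of its entries on $\G_i$. Then the empirical law over the nodes $u$ of
\[
\Big((G,u),\ \frac{\mu_1(u)}{m_1},\dots,\frac{\mu_q(u)}{m_q}\Big)
\]
converges weakly, in probability, to the law of $(\T,Y_1,\dots,Y_q)$. Here $(G,u)$ is the typed graph rooted at $u$, with the local topology.
\end{theorem}

\begin{proof}
Put $f_i(u)=\mu_i(u)/(m_i\deg(u))$ on $\G_i$ and $f_i=0$ elsewhere. It suffices to identify the law of $(\T,\deg(o)f(o))$ in each subsequential limit $(\T,f)$ provided by Lemma~\ref{lem:poisson}. In such a limit, $f_i$ vanishes on $\R_i$ and is harmonic elsewhere. For $v\sim o$ define the \emph{message} $X_v$ by
\begin{equation}\label{eq:message}
X^i_v=f_i(v)-g^i_vf_i(o).
\end{equation}
Lemma~\ref{lem:poisson} says that $X_v\in[0,\infty)^q$ and that, given the type $\theta$ of the root, the pairs $(\T_v,X_v)_{v\sim o}$ form a Poisson process. Call its intensity $I_\theta$.

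The message in the opposite direction is $f_i(o)-g^i(\T\setminus\T_v)f_i(v)$. By harmonicity and~\eqref{eq:g}, it equals $g^i(\T\setminus\T_v)\sum_{w\sim o,\,w\ne v}X^i_w$. Let $Q_{\theta'}$ be the law of
\[
\Big(\T,\ \big(g^i(\T)\textstyle\sum_{w\sim o}X_w^i\big)_{i\le q}\Big)
\]
when the root has type $\theta'$. A local limit of finite graphs is unimodular, so expected sums over the edges at the root are unchanged when the edge is reversed. Together with Mecke's formula~\cite{LP}, this shows that the part of $p_\theta I_\theta$ on trees of root type $\theta'$ is $p_{\theta'}M(\theta',\theta)Q_{\theta'}$. Hence $I_\theta=\sum_{\theta'}M(\theta,\theta')Q_{\theta'}$.

Let $Q(T)$ be the conditional law of the message given the tree $T$ under these measures. We have shown that, given $\T$, the $X_v$ are independent with laws $Q(\T_v)$, and that $(g^i(\T)\sum_vX^i_v)_i$ has law $Q(\T)$. Lemma~\ref{lem:fixed} classifies such kernels and gives constants $c_i\ge0$ with
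\[
\E\big[e^{-\sum_it_iX^i_v}\,\big|\,\T\big]=\exp\Big(-\sum_ic_it_i^{\alpha_i}W_i(\T_v)\Big),
\]
where $W_i$ is defined in Lemma~\ref{lem:W}.

On $\Su_i$, harmonicity at the root gives $\deg(o)f_i(o)=\Gamma_i(o,o)\sum_vX^i_v$, and Lemma~\ref{lem:W} gives $H_i=\Gamma_i(o,o)^{\alpha_i}\sum_vW_i(\T_v)$. Off $\Su_i$, both $f_i(o)$ and $H_i$ vanish. Therefore
\[
\E\big[e^{-\sum_it_i\deg(o)f_i(o)}\,\big|\,\T\big]=\exp\Big(-\sum_ic_it_i^{\alpha_i}H_i\Big).
\]
Given $\Su_i$, the variable $\deg(o)f_i(o)$ is positive and has median one. Since $S_i$ has a positive density on $(0,\infty)$, this forces $c_i=\gamma_i^{\alpha_i}$.
\end{proof}

\begin{corollary}\label{cor:qsd}
Theorem~\ref{th:stable} applies to the QSDs. Moreover $nm_i\to0$ in probability, and some set of $o_\P(n)$ nodes carries mass $1-o_\P(1)$ under $\mu_i$.
\end{corollary}

\begin{proof}
Fix $k$. By~\ref{F1} and~\ref{F2}, a positive fraction of the nodes lie on paths in $\G_i$ made of $k$ nodes of degree two. The submatrix of $P_i$ on such a path has eigenvalue $\cos(\pi/(k+1))$. So the Perron eigenvalue of $P_i$ tends to one in probability, and the QSD is almost invariant.

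For every $K$ we have
\[
\frac1{nm_i}\ge\frac1n\sum_u\min\Big(\frac{\mu_i(u)}{m_i},K\Big)\longrightarrow\E\min(Y_i,K).
\]
Since $\alpha_i<1$, we have $\E Y_i=\infty$, and so $nm_i\to0$. By tightness, only $o_\P(n)$ nodes have $\mu_i(u)/m_i>(nm_i)^{-1/2}$. The others have total mass at most $(nm_i)^{1/2}$.
\end{proof}

\begin{remark}\label{rem:trim}
Trimming cannot remove the stable factor. Delete any $o(n)$ nodes and edges, and compute the QSD of what remains. By~\ref{F2} its support misses only $o_\P(n)$ nodes of $\G_i$. Some of the paths above survive, and the transition probabilities into all but $o_\P(n)$ nodes are unchanged. The new QSD is therefore almost invariant for $P_i$ and has the same limit. The theorem also covers the expected occupation measure of the absorbed walk started from any distribution on $o(n)$ nodes of $\G_i$, and in particular each row of its Green function.
\end{remark}

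\subsection{Performance of QSD method}

We now take the balanced model. The communities $\sigma=\pm$ have equal size, a fraction $\delta\in(0,1)$ of each is revealed, and $\kappa$ equals $a$ within and $b$ across communities, with $a>b>0$. As in~\cite{FN}, let
\[
d=\frac{a+b}2,\qquad \rho=\frac{a\delta+\sqrt{a^2\delta^2+4(1-\delta)b^2}}{2b},\qquad \lambda_1=\frac{a(1-\delta)+b\rho}{a+b}.
\]
The restriction of $M/d$ to the types outside $\R_i$ has Perron eigenvalue $\lambda_1<1$. Its right eigenvector equals $1$ on community $i$ and $\rho>1$ on the other community. So the model is supercritical exactly when $d\lambda_1>1$. By symmetry $\alpha_+=\alpha_-=:\alpha$ and $\gamma_+=\gamma_-$.

\begin{definition}[QSD estimators]
For $t>0$ and an unrevealed node $u$, let
\[
\hat\sigma_t(u)=\sgn\Big(t\,\frac{\mu_-(u)}{m_-}-\frac{\mu_+(u)}{m_+}\Big),
\]
with ties decided by one independent fair coin per node. The error rate $r(\hat\sigma_t)$ is the fraction of unrevealed nodes that are misclassified. The estimator $\hat\sigma_Q=\sgn(\mu_--\mu_+)$ of~\cite{FN} is the case $t=m_-/m_+$. We call $\hat\sigma_1$ the \emph{calibrated} estimator.
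\end{definition}

Write $\E_\pm$ and $\P_\pm$ when the root is unrevealed and in community $\pm$. Define
\[
\Psi_\alpha(x)=\frac1{\pi\alpha}\operatorname{arccot}\frac{x+\cos\pi\alpha}{\sin\pi\alpha},
\]
where arccot takes values in $(0,\pi)$, with the conventions $\Psi_\alpha(\infty)=0$ and $\Psi_\alpha(0/0)=1/2$. Let
\[
\Err(t)=\frac12\,\E_+\Big[\Psi_\alpha\Big(t^\alpha\frac{H_-}{H_+}\Big)+\Psi_\alpha\Big(t^{-\alpha}\frac{H_-}{H_+}\Big)\Big].
\]

\begin{theorem}\label{th:error}
If $d\lambda_1>1$, then
\[
\sup_{t>0}|r(\hat\sigma_t)-\Err(t)|\to0\ \text{ in probability},\qquad\text{and}\qquad \sup_{t>0}\Err(t)<\frac12.
\]
In particular $r(\hat\sigma_1)\to\Err(1)$ and $r(\hat\sigma_Q)=\Err(m_-/m_+)+o_\P(1)$. If $d\lambda_1\le1$, then $r(\hat\sigma_t)\to1/2$ in probability, uniformly in $t$.
\end{theorem}

\begin{proof}
If $d\lambda_1\le1$, then $|\G_\pm|=o_\P(n)$ by~\cite[Section 3.1]{BJR}, and almost all nodes are decided by their coins. Assume now that $d\lambda_1>1$.

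The fraction of zeros of $\mu_i$ tends to $\P(Y_i=0)$, so the convergence in Theorem~\ref{th:stable} holds jointly with the indicators of these zeros. When both coordinates are positive, the limiting ratio $Y_-/Y_+$ has a continuous law. Hence the empirical distribution functions of the ratio converge uniformly, within each type.

By Lamperti's formula~\cite{Lam}, $\P((S_+/S_-)^\alpha>x)=\Psi_\alpha(x)$. Given $\T$, the limiting estimator therefore outputs $-$ with probability $\Psi=\Psi_\alpha(t^\alpha H_-/H_+)$, and its error is
\begin{equation}\label{eq:err}
\tfrac12\E_+\Psi+\tfrac12(1-\E_-\Psi).
\end{equation}
This equals $\Err(t)$, by symmetry and the identity $1-\Psi_\alpha(x)=\Psi_\alpha(1/x)$.

It remains to bound~\eqref{eq:err}. Generate $\T$ as a Poisson$(d)$ tree whose nodes other than the root are revealed independently with probability $\delta$. Each child copies the community of its parent with probability $(a-b)/(a+b)$, and otherwise picks one uniformly. With these choices fixed, switch the root from $+$ to $-$. Then $\R_+$ shrinks and $\R_-$ grows. By Definition~\ref{def:H}, $H_+$ can only increase and $H_-$ can only decrease, so $\Psi$ can only increase.

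With positive probability, the root has a single child, this child is revealed and copies the root, and $\Su_-$ holds before the switch. On this event $H_+=0<H_-$ before the switch, and $H_-=0$ after it. So $\Psi$ rises from $0$ to at least $1/2$. Thus $\E_-\Psi-\E_+\Psi$ is bounded below by a positive constant that does not depend on $t$.
\end{proof}

\begin{theorem}\label{th:large}
Fix $\delta$ and $a/b>1$, and let $d\to\infty$. Then
\[
1-\alpha\sim\frac{\log(1/\lambda_1)}{\log d},
\qquad
\inf_{t>0}\Err(t)\ \sim\ \Err(1)\ \sim\ \frac{\log(1/\lambda_1)}{(\rho-1)\log d}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:large} gives $d^{1-\alpha}\to1/\lambda_1$, which is the first claim. It also shows that, for fixed $\eps>0$, the ratio $H_-/H_+$ is within $\eps$ of $\rho$ outside an event of $\P_+$-probability $O(1/d)=o(1-\alpha)$. For each $y_0>1$, the formula for $\Psi_\alpha$ gives
\begin{equation}\label{eq:psi}
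\Psi_\alpha(y)=(1+o(1))\,\frac{1-\alpha}{y-1}\qquad\text{uniformly in }y\ge y_0.
\end{equation}
Hence $\Err(1)\sim(1-\alpha)/(\rho-1)$.

For general $t$, put $x=\rho+\eps$ and $y_0=(1+x)/2$. Since $\Psi_\alpha$ is decreasing, it suffices to show that, uniformly in $t$,
\[
\Psi_\alpha(t^\alpha x)+\Psi_\alpha(t^{-\alpha}x)\ge(2-o(1))\,\frac{1-\alpha}{x-1}.
\]
If one argument is below $y_0$, that term alone is at least $\Psi_\alpha(y_0)$, which is enough. Otherwise use~\eqref{eq:psi} and the convexity of $z\mapsto1/(e^z-1)$ on $(0,\infty)$.
\end{proof}

\begin{remark}
Let $\operatorname{vote}(u)$ be the number of neighbors of $u$ in $\R_+$ minus the number in $\R_-$. By a Chernoff bound for Poisson variables, the limiting fraction of nodes with $\sigma(u)\operatorname{vote}(u)\le0$ is at most $e^{-\delta(\sqrt a-\sqrt b)^2/2}$. So simple voting is far better than the QSD estimator for large $d$.

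The bounded degree analogue of the optimal mixed score of~\cite{FN} is $Cn(\mu_--\mu_+)-\operatorname{vote}$, for a constant $C$. By Corollary~\ref{cor:qsd} its first term tends to zero at typical nodes. Its error is therefore at least $1-e^{-\delta(\sqrt a-\sqrt b)^2/2}-o_\P(1)$.
\end{remark}

\begin{remark}\label{rem:convention}
The experiments in~\cite{FN} use the giant component of $G$, on which the transition submatrix is reducible. Its top eigenvalue tends to one, while its blocks of any bounded size have eigenvalues bounded away from one. A nonnegative principal left eigenvector is thus a multiple of $\mu_i$ on $\G_i$, possibly zero, and vanishes at all but $o_\P(n)$ other nodes. Up to $o_\P(1)$, the resulting error is $1/2$ or lies in the closure of the range of $\Err$. So the lower bound in Theorem~\ref{th:large} holds for this convention too.
\end{remark}

\section{Proofs}\label{sec:proofs}

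When a single community $i$ is considered, we drop the index. We then write $\Theta'$ for the types outside $\R$, and $E=\Theta'\times[0,1]$. If $o\notin\R$, let $\omega\in E$ be the pair formed by the type of $o$ and $g=g(\T)$. Expressions involving $\omega$ are taken to be zero when $o\in\R$. Let $L_v$ be the product of $g_u$ over the strict ancestors $u$ of $v$. Constants $c,C>0$ may change from line to line.

\subsection{Absorption and the transfer operator}\label{sec:operator}

\begin{lemma}\label{lem:kill}
There is $c_0>0$ with the following property. For every root type, the probability, averaged over $\T$, that the walk from $o$ visits $N$ distinct nodes before reaching $\R$ or the extra parent is at most $e^{-c_0(N-1)}$.
\end{lemma}

\begin{proof}
Reveal the children of each node when the walk first arrives there. Whatever the past, with probability bounded below the node has exactly one child, this child is in $\R$, and the next step goes to it.
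\end{proof}

Put $\Phi_\xi(x)=1/(2+\xi-x)$. By~\eqref{eq:g}, this is the value of $g$ at a node that has one child with value $x$ and whose other children contribute $\xi$. Mecke's formula and the identity $p_\theta M(\theta,\theta')=p_{\theta'}M(\theta',\theta)$ give, for $F\ge0$,
\begin{equation}\label{eq:spine}
\E\sum_{v}F\big(\T_v,(\theta(v_j),g_{v_j})_{j=1}^k\big)
=\E\sum_{\theta_1,\dots,\theta_k\in\Theta'}\prod_{j=1}^kM(\theta_{j-1},\theta_j)\,F\big(\T,(\theta_j,x_j)_{j=1}^k\big).
\end{equation}
On the left, $v$ ranges over the nodes of depth $k$ whose successive ancestors $v_1,\dots,v_k=o$ avoid $\R$. On the right, $\theta_0$ is the type of the root, $x_0=g(\T)$, and $x_j=\Phi_{\xi_j}(x_{j-1})$. The $\xi_j$ are independent of each other and of $\T$, and $\xi_j$ is distributed as $\xi(\T)$ under $\P_{\theta_j}$. We write $\E^\uparrow$ for the weighted expectation on the right when $k=1$.

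For $\operatorname{Re}s>0$ and a function $\psi$ on $E$, define
\[
K_s\psi(\theta,x)=\sum_{\theta'\in\Theta'}M(\theta,\theta')\,\E_{\theta'}\big[\Phi_\xi(x)^s\,\psi(\theta',\Phi_\xi(x))\big].
\]
If $A(T)\ge0$ vanishes when the root is in $\R$, then~\eqref{eq:spine} gives
\begin{equation}\label{eq:many}
\E\Big[\psi(\omega)\sum_{|v|=k}L_v^sA(\T_v)\Big]=\E\big[A(\T)\,K_s^k\psi(\omega)\big].
\end{equation}
Let $\|\cdot\|$ denote the supremum norm and its operator norm. For real $s$ put $\Lambda(s)=\lim_k\|K_s^k\|^{1/k}$.

\begin{lemma}\label{lem:operator}
We have $0<\alpha<1$, $\Lambda(\alpha)=1$, and $\Lambda(s)<1$ for $s>\alpha$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item There is a Lipschitz function $\phi>0$ on $E$ with $K_\alpha\phi=\phi$. In particular $\sup_k\|K_\alpha^k\|<\infty$.
\item There is a measure $\nu$ with $\nu(\phi)=1$ such that $K_\alpha^k\psi\to\nu(\psi)\phi$ uniformly, for all continuous $\psi$.
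\item For real $y\ne0$, the operator $I-K_{\alpha+\ii y}$ is invertible on $\Lip(E)$, and the inverse is smooth in $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The index.} The function $\Lambda$ is nonincreasing, and it is log-convex by H\"older's inequality. Since $\Phi_\xi\ge1/(2+\xi)$,
\begin{equation}\label{eq:lower}
\Lambda(s)\ge\text{the spectral radius of }\big(M(\theta,\theta')\,\E_{\theta'}(2+\xi)^{-s}\big)_{\theta,\theta'\in\Theta'}.
\end{equation}
So $\Lambda(s)>1$ for small $s$, by supercriticality.

View $x_j=x_j(x_0)$ as an increasing function of the starting point. Then $x_j(1)\le(1+1/j)x_j(0)$. This is clear for $j=1$, and it follows inductively from
\[
\frac{x_{j+1}(1)}{x_{j+1}(0)}=1+\big(x_j(1)-x_j(0)\big)x_{j+1}(1)\le1+\frac1{j+1}.
\]
Multiplying these bounds gives
\begin{equation}\label{eq:distortion}
(k+1)^{-s}K_s^k1(\theta,1)\le K_s^k1(\theta,x)\le K_s^k1(\theta,1).
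\end{equation}

By reversing paths, the walk from $o$ is absorbed at a given child in $\R$ of a node $v$, before reaching the extra parent, with probability $L_vg_v$. Apply~\eqref{eq:many} with $s=1$, $\psi=1$, and $A$ equal to $g$ times the number of children of the root in $\R$. Lemma~\ref{lem:kill} and~\eqref{eq:distortion} then give $\|K_1^k\|\le C(k+1)e^{-c_0k}$, so $\Lambda(1)<1$.

By convexity, $\Lambda$ equals one at a unique point of $(0,1)$, and it is larger to the left and smaller to the right. By~\eqref{eq:many} with $A=g^s$ and~\eqref{eq:distortion}, the sequence $\E\sum_{|v|=k}h(v)^s$ has exponential growth rate $\Lambda(s)$. So this point is $\alpha$.

\emph{Quasi-compactness.} We have $x_k'=\prod_{j=1}^kx_j^2$ and $0\le(\log x_j)'\le1$ for $j\ge1$. For $\operatorname{Re}s=\alpha$ it follows that
\[
\Lip(K_s^k\psi)\le\|K_{\alpha+2}^k\|\Lip(\psi)+k|s|\,\|K_\alpha^k\|\,\|\psi\|.
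\]
The unit ball of $\Lip(E)$ is compact in the supremum norm. Hennion's theorem~\cite{Hen} says that such an inequality then bounds the essential spectral radius by the growth rate of its first coefficient, which is $\Lambda(\alpha+2)<1$. Thus any spectral value of $K_s$ on $\Lip(E)$ of modulus at least one is an isolated eigenvalue of finite multiplicity. Its modulus is exactly one, since $\Lambda(\alpha)=1$. Testing on the function $1$ shows that $K_\alpha$ has spectral radius one on $\Lip(E)$.

\emph{Proof of (a).} An operator that preserves a total cone, and whose spectral radius exceeds its essential spectral radius, has an eigenvector in the cone for the spectral radius~\cite{Nus}. This gives a nonzero $\phi\ge0$ with $K_\alpha\phi=\phi$. Suppose that $\phi(\theta,x)=0$. Then $\phi(\theta_k,x_k(x))=0$ almost surely for all $k$ and all type sequences. Hence $\phi(\theta,\cdot)\le\Lip(\phi)\|K_{\alpha+2}^k\|\to0$. Taking $k=1$ shows that $\phi$ has a zero for every type, so $\phi\equiv0$, a contradiction.

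\emph{Proof of (b) and (c).} Suppose that $K_{\alpha+\ii y}\psi=z\psi$ with $|z|=1$ and $\psi\neq0$, and put $\chi=\psi/\phi$. Then $z\chi(\theta,x)$ is an average of the numbers $\Phi_\xi(x)^{\ii y}\chi(\theta',\Phi_\xi(x))$. The variable $\xi$ has an atom at every integer $j\ge0$, coming from $j$ children that all lie in $\R$. So the closed set on which $|\chi|$ is maximal is preserved by every map $(\theta,x)\mapsto(\theta',\Phi_j(x))$, and on this set
\[
\Phi_j(x)^{\ii y}\chi(\theta',\Phi_j(x))=z\chi(\theta,x).
\]
The iterates of $\Phi_j$ converge to its fixed point $\bar x_j\in(0,1]$, which solves $\bar x_j+1/\bar x_j=2+j$. So the set contains every $(\theta,\bar x_j)$, and $\bar x_j^{\ii y}=z$ for all $j$. Since $\bar x_0=1$, we get $z=1$. Since $\log(\bar x_j/\bar x_{j+1})$ is nonzero and tends to zero, we get $y=0$.

This proves (c), because $s\mapsto K_s$ is analytic. It also shows that an eigenfunction of $K_\alpha$ for the eigenvalue one cannot vanish at $(\theta,1)$, so the eigenspace has dimension one. There is no Jordan block, since $\|K_\alpha^k\|$ is bounded. This gives (b) for Lipschitz $\psi$, and then for continuous $\psi$ by density.
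\end{proof}

\begin{lemma}\label{lem:W}
The sums $Z_k=\sum_{|v|=k}(L_vg_v)^\alpha$ converge in $L^2$ to a limit $W(\T)$, which satisfies
\begin{equation}\label{eq:W}
W(\T)=g^\alpha\sum_{|v|=1}W(\T_v),\qquad \E[W\psi(\omega)]=c\,\nu(\psi)
\end{equation}
for some $c>0$. Almost surely $W>0$ exactly on $\Su$. The limit $H$ exists in probability, equals $\Gamma(o,o)^\alpha\sum_{|v|=1}W(\T_v)$ on $\Su$, and vanishes off $\Su$.
\end{lemma}

\begin{proof}
By~\eqref{eq:many} and Lemma~\ref{lem:operator}(b),
\begin{equation}\label{eq:weak}
\E[Z_k\psi(\omega)]=\E[g^\alpha K_\alpha^k\psi(\omega)]\longrightarrow\E[g^\alpha\phi(\omega)]\,\nu(\psi).
\end{equation}
For $k\le l$, sort pairs of nodes by the depth $j$ of their last common ancestor. Then~\eqref{eq:many} gives $\E Z_kZ_l=\sum_{j=0}^k\E[A_jK_{2\alpha}^j1(\omega)]$, where $A_k=g^\alpha Z_{l-k}$ and
\[
A_j=g^{2\alpha}\sum_{v\ne w,\ |v|=|w|=1}Z_{k-j-1}(\T_v)Z_{l-j-1}(\T_w)\qquad(j<k).
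\]
We have $\E A_j\le C$, so the $j$th term is at most $C\|K_{2\alpha}^j\|$, which is summable. For fixed $j$, Mecke's formula writes this term as the integral of a fixed continuous function on $E\times E$ against a product of two of the measures in~\eqref{eq:weak}. It therefore converges as $k,l\to\infty$. So $\E Z_kZ_l$ converges, and $Z_k$ is Cauchy in $L^2$.

Now~\eqref{eq:W} follows from~\eqref{eq:weak} and $Z_{k+1}=g^\alpha\sum_{|v|=1}Z_k(\T_v)$. The vector $(\P_\theta(W=0))_{\theta\in\Theta'}$ is a fixed point of the offspring generating function of $\T-\R$, and it is not identically one. So it is the vector of extinction probabilities. Since $W=0$ off $\Su$, the two events agree almost surely. Finally, on $\Su$ we have
\[
\sum_{|v|=k+1}\Gamma(v,o)^\alpha=\Gamma(o,o)^\alpha\sum_{|v|=1}Z_k(\T_v).\qedhere
\]
\end{proof}

\subsection{Fixed points of the message recursion}

A kernel $Q$ from typed trees to laws on $[0,\infty)^q$ is a \emph{fixed point} if the following holds for almost every $\T$. When the $X_v$, $|v|=1$, are independent with laws $Q(\T_v)$, the vector $(g^i(\T)\sum_vX^i_v)_i$ has law $Q(\T)$.

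For one coordinate, put $U(T,t)=-\log\int e^{-tx_i}\,Q(T,dx)$. This function of $t$ is finite, continuous, concave, nondecreasing, and zero at zero. It vanishes when the root is in $\R$. Iterating the fixed point property gives
\begin{equation}\label{eq:U}
U(\T,t)=\sum_{|v|=k}U(\T_v,tL_v).
\end{equation}

\begin{lemma}\label{lem:integrable}
For every fixed point there is $C$ such that $\E U(\T,t)\le Ct^\alpha$ for all $t>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: an averaged bound.} Let $V=1-e^{-U}$ and $D(t)=\E V(\T,t)$. We claim that $D(t)\le Ct^\alpha$. We may assume that $D>0$ on $(0,\infty)$. Define
\[
J(t)=\E^\uparrow\Big[\phi(\theta_1,x_1)\,x_1^\alpha\int_{x_1t}^tV(\T,y)\,y^{-\alpha-1}dy\Big]\le Ct^{-\alpha}.
\]
On the event $\xi_1=1$ we have $x_1\in[1/3,1/2]$. Also $V(\T,y)\ge V(\T,t)/2$ for $y\ge t/2$, by concavity. Hence $J(t)\ge ct^{-\alpha}D(t)$. Differentiating, and using $K_\alpha\phi=\phi$ and~\eqref{eq:spine}, we get
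\[
-tJ'(t)=t^{-\alpha}\,\E\Big[\phi(\omega)\Big(\sum_{|v|=1}V(\T_v,gt)-V(\T,t)\Big)\Big].
\]
By~\eqref{eq:U}, $1-V(\T,t)=\prod_{|v|=1}(1-V(\T_v,gt))$. So the inner difference lies between $0$ and $\sum_{v\ne w}V(\T_v,t)V(\T_w,t)$, whose mean is at most $CD(t)^2$. Therefore
\[
0\le-tJ'(t)\le CD(t)J(t).
\]
Since $D(t)\to0$ as $t\to0$, this gives $J(t)\le Ct^{-\alpha/2}$ on $(0,1]$, and hence $D(t)\le Ct^{\alpha/2}$. Now $\int_0^1D(t)\,dt/t<\infty$, so the same differential inequality shows that $J$ is bounded on $(0,1]$. This proves the claim. It follows that
\begin{equation}\label{eq:annealed}
-\log\E_\theta e^{-U(\T,t)}\le Ct^\alpha\qquad(t\le1).
\end{equation}

\emph{Step 2: the case $t\le1$.} Let $\T^{[k]}$ be the tree cut at depth $k$, and let $\bar L_v$ be $L_v$ computed in $\T^{[k]}$. Cutting can only increase each $g_u$, so $L_v\le\bar L_v\le1$. The subtrees at depth $k$ are independent given $\T^{[k]}$. By~\eqref{eq:U} and~\eqref{eq:annealed},
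\[
-\log\E\big[e^{-U(\T,t)}\,\big|\,\T^{[k]}\big]\le Ct^\alpha\sum_{|v|=k,\ v\notin\R}\bar L_v^\alpha.
\]
The left side tends to $U(\T,t)$ by martingale convergence. By Fatou's lemma, it suffices to bound the mean of the sum uniformly in $k$.

As in~\eqref{eq:spine}, this mean is $\sum_{\theta\in\Theta'}p_\theta\,\bar K_1\cdots\bar K_k1(\theta,1)$. Here $\bar K_j$ is $K_\alpha$ with $\xi(\T)$ replaced by $\xi(\T^{[j]})$. The walks on a tree and on its truncation agree until they reach the cut, so Lemma~\ref{lem:kill} gives $\E_\theta|\xi(\T)-\xi(\T^{[j]})|\le Ce^{-c_0j}$. The function $\Phi_\xi(x)^\alpha\phi(\theta',\Phi_\xi(x))$ is Lipschitz in $\xi$, uniformly in $x$. Hence $\bar K_j\phi\le(1+Ce^{-c_0j})\phi$. The product of these factors is bounded, as required.

\emph{Step 3: all $t$.} By concavity, $\E_\theta U(\T,t)\le C(t^\alpha+t)$ for all $t$. Apply~\eqref{eq:spine} to~\eqref{eq:U}, and bound each $x_j$ by $x_j(1)$, which is independent of $\T$. This gives
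\[
\E U(\T,t)\le C\big(t^\alpha\|K_\alpha^k\|+t\|K_1^k\|\big).
\]
Now let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:fixed}
For every fixed point $Q$ there are constants $c_i\ge0$ such that, almost surely, $Q(\T)$ has Laplace transform $\exp(-\sum_ic_it_i^{\alpha_i}W_i(\T))$.
\end{lemma}

\begin{proof}
\emph{Step 1: exact scaling in the mean.} This is an argument of Choquet--Deny type. Fix a coordinate and a Lipschitz function $\psi$. By Lemma~\ref{lem:integrable}, the function $u(z)=e^{-\alpha z}\E[U(\T,e^z)\psi(\omega)]$ is bounded and continuous on $\mathbb R$. We show that it is constant.

For a function $B$ on $\mathbb R\times E$ with $|B(z,\cdot)|\le C/(1+z^2)$, put
\begin{align*}
\langle B\rangle&=\int e^{-\alpha z}\,\E\big[U(\T,e^z)B(z,\omega)\big]\,dz,\\
\mathcal KB(z,\theta,x)&=\sum_{\theta'\in\Theta'}M(\theta,\theta')\,\E_{\theta'}\big[\Phi_\xi(x)^\alpha B\big(z-\log\Phi_\xi(x),\theta',\Phi_\xi(x)\big)\big].
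\end{align*}
Equations~\eqref{eq:U} and~\eqref{eq:spine} with $k=1$, followed by a translation in $z$, give $\langle B\rangle=\langle\mathcal KB\rangle$. The same computation with $|B|$ shows that all integrals converge absolutely.

Take $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ and
\[
B(z,\cdot)=\int e^{-\ii yz}\chi(y)\,(I-K_{\alpha+\ii y})^{-1}\psi\,dy.
\]
This decays rapidly in $z$, by Lemma~\ref{lem:operator}(c). Also $B-\mathcal KB=\hat\chi(z)\psi$, where $\hat\chi(z)=\int e^{-\ii yz}\chi(y)\,dy$. Hence $\int u\hat\chi=0$. So the Fourier transform of $u$ is supported at the origin. Thus $u$ is a polynomial, and being bounded it is constant.

\emph{Step 2: one coordinate.} By Step 1 and monotonicity in $t$, there is a function $w$ such that almost surely $\E[U(\T,t)\mid\omega]=t^\alpha w(\omega)$ for all $t$. Inserting this in~\eqref{eq:U} and~\eqref{eq:spine} gives $\E[w\psi(\omega)]=\E[wK_\alpha\psi(\omega)]$. By Lemma~\ref{lem:operator}(b), the measure $\psi\mapsto\E[w\psi(\omega)]$ is a multiple of $\nu$. Comparing with~\eqref{eq:W}, we find $c_i\ge0$ such that $U^*(\T,t)=U(\T,t)-c_it^\alpha W(\T)$ has conditional mean zero given $\omega$, for all $t$.

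The function $U^*$ also satisfies~\eqref{eq:U}. Let $\mathcal F_k$ be generated by $\T^{[k]}$ and $(g_v)_{|v|=k}$. These $\sigma$-fields increase and generate $\T$. Given $\mathcal F_k$, each $L_v$ with $|v|=k$ is known, and $\T_v$ has the law of $\T$ conditioned on the type and the value of $g$ at its root. So $\E[U^*(\T,t)\mid\mathcal F_k]=0$ for every $k$, and $U^*=0$ by martingale convergence.

\emph{Step 3: independence of the coordinates.} Let $\mathbf U(T,\mathbf t)$ be minus the logarithm of the joint Laplace transform, and let $U_i$ be the marginal functions. Then
\[
\mathbf U(\T,\mathbf t)-\sum_iU_i(\T,t_i)=\sum_{|v|=k}\Big(\mathbf U\big(\T_v,(t_iL_v^i)_i\big)-\sum_iU_i(\T_v,t_iL^i_v)\Big).
\]
A term vanishes unless at least two of the $L^i_v$ are positive. Also $e^{-\mathbf U}\ge1-\sum_iU_i$, so $0\le\mathbf U\le2\sum_iU_i$ whenever $\sum_iU_i\le1/2$. Put
\[
\Xi_k=\sum_{i\ne j}\sum_{|v|=k}\Ind_{L_v^j>0}\;c_i(t_iL^i_v)^{\alpha_i}W_i(\T_v).
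\]
If $\Xi_k\le1/2$, the displayed difference has absolute value at most $\Xi_k$.

By~\eqref{eq:spine}, the $(i,j)$ part of $\Xi_k$ has mean at most $C\|\tilde K^k\|$. Here $\tilde K$ is the operator $K_{\alpha_i}$ of community $i$, with the type of $\R_j$ omitted from the sum over $\theta'$. The omitted term of $K_{\alpha_i}\phi$ is bounded below, so $\tilde K\phi\le(1-c)\phi$. Hence $\Xi_k\to0$ in $L^1$, and $\mathbf U=\sum_iU_i$.
\end{proof}

\subsection{Tightness and independence of the messages}

We return to the finite graph, with $f_i$ as in the proof of Theorem~\ref{th:stable}. Put $\Delta(x)=\sum_{y\sim x}\deg(y)$. Its moments are bounded uniformly in $n$, so~\ref{F1} gives
\begin{equation}\label{eq:Delta}
\sum_x\deg(x)^2\le\sum_x\Delta(x)^2\le Cn\qquad\text{with high probability.}
\end{equation}

\begin{lemma}\label{lem:tight}
For every $\eps>0$ there is $K$ such that, with high probability, $|\log f_i|\le K$ at all but $\eps n$ nodes of $\G_i$.
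\end{lemma}

\begin{proof}
Call $u\in\G_i$ good if $|\mu_iP_i(u)-\mu_i(u)|<\mu_i(u)$. A good node has $f_i(u)>0$ and $\sum_{v\sim u}f_i(v)\le2\deg(u)f_i(u)$. For adjacent good nodes it follows that
\[
|\log f_i(u)-\log f_i(v)|\le\log\big(2\max(\deg u,\deg v)\big).
\]
By~\eqref{eq:Delta}, these increments have sum at most $Cn$.

Take $\eps$ small. Let $x\le x'$ be the $\lceil2\eps n\rceil$th smallest and largest values of $f_i$ on $\G_i$. Only $o_\P(n)$ nodes are bad, so $x>0$ with high probability. For a level in $(x,x')$, delete the bad nodes and the remaining edges across that level. Every component that is left misses at least $2\eps n$ nodes of $\G_i$. By~\ref{F2}, at least $\eta n$ edges between good nodes cross the level. Integrating over the logarithm of the level gives $\eta n\log(x'/x)\le Cn$.

The lemma follows, because $\eps$ is arbitrary, the degrees are tight, and $\deg\cdot f_i$ has median one on $\G_i$.
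\end{proof}

The next lemma concerns the graph alone. Fix a type $\theta$ and a bounded function $F(T,x)\ge0$ that depends on a ball of fixed radius in the rooted typed graph $T$ and is Lipschitz in $x\in[0,\infty)^q$. Let $1/\eps\ge2$ and $L\ge3$ be integers, and put
\[
N=\lceil2L/c_0\rceil,\qquad\eta=\eps/N,
\]
where $c_0$ is valid in Lemma~\ref{lem:kill} for all communities. Let $\Sigma$ contain each node of type $\theta$ with probability $\eta$, independently of everything else. Let $\mathcal I$ be the set of nodes outside $\Sigma$ with exactly one neighbor in $\Sigma$.

A \emph{code} is an array $\mathbf c=(\mathbf c^i(x))$ of nonnegative integers, indexed by communities and nodes. Its \emph{size} is the sum of its entries. Run the walk $(v_t)$ on $G$ from $v\in\mathcal I$. Let $\tau$ be the first time that $\mathbf c^i(v_t)>0$, let $\tau_N$ be the first time it has visited $N$ distinct nodes, and let $\tau_\dagger$ be the hitting time of $\R_i\cup\Sigma$. Writing $\mathbf E_v$ for expectation over the walk, define
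\begin{equation}\label{eq:decoder}
\hat X^i_v=\mathbf E_v\big[e^{L+\eps\mathbf c^i(v_\tau)};\ \tau\le\tau_N,\ \tau<\tau_\dagger\big],
\qquad F_v=F\big((G-\Sigma,v),\hat X_v\big).
\end{equation}

\begin{lemma}\label{lem:decouple}
There are $\zeta(\eps)>0$ and $L_0(\eps)$ such that, for each fixed $L\ge L_0$, the following holds with high probability. For all codes of size at most $\zeta n/(L\log L)$,
\begin{equation}\label{eq:decouple}
\Big|\frac1{|\Sigma|}\sum_{u\in\Sigma}\exp\Big(-\sum_{v\in\mathcal I,\,v\sim u}F_v\Big)-\exp\Big(-\frac1{|\Sigma|}\sum_{v\in\mathcal I}(1-e^{-F_v})\Big)\Big|\le\eps.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\Sigma$, on $\mathcal I$, and on all edges except those between $\mathcal I$ and $\Sigma$. With high probability $|\Sigma|\ge p_\theta\eta n/2$ and $|\mathcal I|\le2|\Sigma|\max\kappa$. The conditioning determines $G-\Sigma$ and the degrees in $G$ of its nodes. So it determines every $F_v$ for every code. The remaining randomness is that each $v\in\mathcal I$ picks its neighbor in $\Sigma$ uniformly and independently.

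Fix a code. The first term in~\eqref{eq:decouple} has conditional mean
\[
\prod_{v\in\mathcal I}\Big(1-\frac{1-e^{-F_v}}{|\Sigma|}\Big),
\]
which is within $|\mathcal I|/|\Sigma|^2=o(1)$ of the second term. Changing one choice moves the first term by at most $1/|\Sigma|$. By the bounded differences inequality, \eqref{eq:decouple} fails with probability at most
\[
2\exp\big(-\eps^2|\Sigma|^2/(2|\mathcal I|)\big)\le2\exp(-c'\eps^3n/L),
\]
where $c'>0$ depends only on the model.

Put $\zeta=c'\eps^3/4$ and $\beta=\zeta/(L\log L)$. For large $L$, the number of codes of size at most $\beta n$ is
\[
\binom{qn+\lfloor\beta n\rfloor}{\lfloor\beta n\rfloor}\le\Big(\frac{e(q+1)}\beta\Big)^{\beta n}\le\exp(2\zeta n/L).
\]
A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:poisson}
Realize all the graphs on one probability space. Every subsequence has a further subsequence along which, almost surely, the empirical laws of the marked rooted graphs $(G,u,f)$ are tight, and every limit point $(\T,f)$ has the following properties.
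\begin{enumerate}[label=(\alph*)]
\item The function $f_i\ge0$ vanishes on $\R_i$ and is harmonic elsewhere. We have $f_i(o)>0$ exactly on $\Su_i$, and one is a median of $\deg(o)f_i(o)$ given $\Su_i$.
\item The messages~\eqref{eq:message} are nonnegative. Given the type of the root, the pairs $(\T_v,X_v)_{v\sim o}$ form a Poisson process.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: passing to a limit.} Fix a countable family of functions $F$ as above whose closure under bounded pointwise limits contains all bounded nonnegative measurable functions. Consider all the sets $\Sigma$, for the countably many choices of $(\theta,\eps,L)$. The empirical average of a bounded local function of $(G,u,f,\Sigma)$ has vanishing variance given $(G,f)$, since almost all pairs of nodes are far apart.

By a diagonal argument, we pass to a subsequence along which the following hold almost surely: this concentration for a countable convergence-determining family, almost invariance, \ref{F1}, \ref{F2}, \eqref{eq:Delta}, and Lemmas~\ref{lem:tight} and~\ref{lem:decouple}. Statements that held with high probability now hold for all large $n$. Fix such an outcome.

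Lemma~\ref{lem:tight} gives tightness. Let $(\T,f)$ be a limit point. Then $(G,u,f,\Sigma)$ converges to $(\T,f,\Sigma)$, where $\Sigma$ is an independent Bernoulli$(\eta)$ subset of the nodes of type $\theta$. Almost invariance gives harmonicity at the root on $\Su_i$. At nodes outside $\G_i\cup\R_i$ the harmonic equation is trivial, since $f_i$ vanishes there and at all neighbors. Unimodularity carries harmonicity from the root to every node. The rest of (a) follows from Lemma~\ref{lem:tight}.

Optional stopping gives $f_i(v)\ge g^i_vf_i(o)$, so the messages are nonnegative. The Poisson property is unaffected when $f$ is multiplied by a constant. We may therefore assume that almost surely no value of $\log f_i$ on $\T$ is rational.

\emph{Step 2: a small code.} Fix $\eps$. For each integer $L$ define
\[
\mathbf c_L^i(x)=
\begin{cases}
\lceil(\log f_i(x)-L)/\eps\rceil&\text{if }L<\log f_i(x)\le L+\Delta(x),\\
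0&\text{otherwise.}
\end{cases}
\]
For given $i$ and $x$, this is nonzero for at most $\Delta(x)$ values of $L$, and it is at most $\Delta(x)/\eps$. By~\eqref{eq:Delta}, the sizes of all these codes add up to at most $Cqn/\eps$.

The series $\sum_L1/(L\log L)$ diverges. So there is $L_1$, independent of $n$, such that for some $L$ between $\max(L_0,1/\eps)$ and $L_1$ the code $\mathbf c_L$ has size at most $\zeta n/(L\log L)$. Fix an $L$ that works for infinitely many $n$ in our convergent sequence.

With this code, $F_v$ is a local function of the marked graph, and it is almost surely continuous under the limit law. The degrees are uniformly integrable by~\eqref{eq:Delta}. Hence~\eqref{eq:decouple} passes to the limit:
\begin{equation}\label{eq:limit}
\Big|\E'\exp\Big(-\sum_{v\in\mathcal I,\,v\sim o}F_v\Big)-\exp\Big(-\E'\sum_{v\in\mathcal I,\,v\sim o}(1-e^{-F_v})\Big)\Big|\le\eps.
\end{equation}
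Here $\E'$ is expectation given $o\in\Sigma$. Under it, $(\T,f)$ has its law given that the root has type $\theta$.

\emph{Step 3: the code recovers the messages.} Work on the tree and drop the index $i$. Let $v\sim o$. If $v\in\R$, then $X_v=\hat X_v=0$. Otherwise suppose that $f(v)\le e^L$.

If $y\notin\R$, $f(y)\le e^L$, and $x\sim y$, then harmonicity gives $f(x)\le\deg(y)e^L\le e^{L+\Delta(x)}$. So, before absorption, $\tau$ is the first time that the walk from $v$ sees a value of $f$ above $e^L$. At that time
\[
f(v_\tau)\le e^{L+\eps\mathbf c_L(v_\tau)}\le e^\eps f(v_\tau).
\]
Let $\tau_*$ be the hitting time of $\R\cup\{o\}$, and put
\[
A_v=\mathbf E_v[f(v_\tau);\ \tau\le\tau_N,\ \tau<\tau_*],\qquad s_v=\mathbf P_v(\tau_N<\tau_*).
\]
Up to the time $\tau\wedge\tau_N\wedge\tau_*$ the walk stays in a finite ball, and this time is almost surely finite. Optional stopping gives
\[
f(v)=A_v+f(o)\,\mathbf P_v(\tau_*\le\tau\wedge\tau_N,\ v_{\tau_*}=o)+B_v,\qquad0\le B_v\le e^Ls_v.
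\]
In particular $A_v\le f(v)$. The probability in this formula differs from $g_v$ by at most $s_v+e^{-L}A_v$. Therefore
\begin{equation}\label{eq:approx}
|X_v-A_v|\le(e^L+f(o))s_v+e^{-L}f(o)f(v).
\end{equation}
Lemma~\ref{lem:kill} and the choice of $N$ give $\E_\theta\sum_{v\sim o}s_v\le Ce^{-2L}$.

Now define $\hat X_v$ by~\eqref{eq:decoder} for every $v\sim o$. Each walk counted in $A_v$ visits at most $N$ nodes, none of them $o$. It avoids $\Sigma$ with probability at least $1-N\eta=1-\eps$. So $\hat X_v\le e^\eps A_v$ always, and the mean of $\hat X_v$ over $\Sigma$ is at least $(1-\eps)A_v$. The mean of $|\hat X_v-A_v|$ over $\Sigma$ is thus at most $5\eps f(v)$.

\emph{Step 4: conclusion.} Let $\eps\to0$, so that $L\to\infty$ and $\eta\to0$. With probability tending to one, $f_i(v)\le e^L$ for all $i$ and all $v\sim o$, and $o$ is the only node of $\Sigma$ in any fixed ball. By Step 3, $\sum_{v\sim o}|\hat X_v-X_v|\to0$ in probability. So~\eqref{eq:limit} becomes
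\[
\E_\theta\exp\Big(-\sum_{v\sim o}F(\T_v,X_v)\Big)=\exp\Big(-\E_\theta\sum_{v\sim o}\big(1-e^{-F(\T_v,X_v)}\big)\Big).
\]
This extends to all measurable $F\ge0$. It is the Laplace functional of a Poisson process.
\end{proof}

\subsection{Large degree estimates}

\begin{lemma}\label{lem:large}
In the setting of Theorem~\ref{th:large}, we have $d^{1-\alpha}\to1/\lambda_1$. For each $\eps>0$, with $\P_+$-probability $1-O(1/d)$ we have $H_+>0$ and $|H_-/H_+-\rho|\le\eps$.
\end{lemma}

\begin{proof}
Constants here do not depend on $d$. Fix a community and a root type $\theta\in\Theta'$. Let $\bar P$ be the restriction of $M/d$ to $\Theta'$, which is a fixed positive matrix.

The number $N_0$ of children of $o$ in $\R$ is Poisson with mean at least $cd$, and $g\le1/(1+N_0)$. So $\E_\theta(dg)^4\le C$. Consequently the compound Poisson variable $\xi$ has mean $d-O(1)$ and variance at most $d$. It follows that $dg\to1$ in $L^2$, and hence $(dg)^\alpha\to1$ in $L^2$. By~\eqref{eq:lower} and Jensen's inequality, $1\ge d\lambda_1(2+d)^{-\alpha}$. Thus $1\le d^{1-\alpha}\le C$.

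Let $w_1=\max_\theta\E_\theta W$, $w_2=\max_\theta\E_\theta W^2$, and $B=\sum_{|v|=1}W(\T_v)$. Children in $\R$ contribute nothing to $B$, so $B$ is independent of $N_0$. From $W\le(1+N_0)^{-\alpha}B$ we get
\[
w_2\le Cd^{-2}(dw_2+d^2w_1^2).
\]
Since $w_2<\infty$ by Lemma~\ref{lem:W}, this gives $w_2\le Cw_1^2$ for large $d$. Put $\bar w(\theta)=\E_\theta W/w_1$. Then $B/(dw_1)$ has mean $\bar P\bar w(\theta)$ and variance $O(1/d)$.

Taking means in $W=g^\alpha B$ gives $\bar w=d^{1-\alpha}(\bar P\bar w+o(1))$. Every limit point of $\bar w$ is therefore a nonnegative eigenvector of $\bar P$ with maximum one. By the Perron--Frobenius theorem, $d^{1-\alpha}\to1/\lambda_1$, and $\bar w$ tends to $1/\rho$ on the absorbing community and to $1$ on the other.

The number $w_1$ is the same for both communities. Under $\P_+$, the four variables
\[
\frac{B_+}{dw_1},\qquad\frac{B_-}{dw_1},\qquad\frac{\xi^+}d,\qquad\frac{\xi^-}d
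\]
have variance $O(1/d)$, and their means tend to $\lambda_1/\rho$, $\lambda_1$, $1$, and $1$. Since $H_-/H_+=(\xi^+/\xi^-)^\alpha B_-/B_+$, Chebyshev's inequality completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The mean-field signal of~\cite{FN} is still present at bounded degree: for large $d$, the ratio $H_-/H_+$ concentrates at $\rho^{\pm1}$. What changes is that the mass at a typical node arrives from rare distant sources, which multiplies the signal by stable noise. Theorem~\ref{th:stable} shows that this noise belongs to every almost invariant vector. A variant of the method can avoid it only by changing the stationarity equation at a positive fraction of the nodes.

Two questions about the scales $m_i$ remain open. We proved only that $nm_i\to0$, while the tail of $Y_i$ suggests that $m_i=n^{-1/\alpha_i+o(1)}$. We also did not determine the law of $m_-/m_+$, which should depend on the best traps of the two walks. The error of the uncalibrated estimator $\hat\sigma_Q$ is therefore identified as a function of this observable ratio, and may remain random in the limit. Our upper bound below $1/2$ and our lower bound of order $1/\log d$ hold whatever its value.

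\end{document}
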